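\documentclass[aps,pra,12pt,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,dsfont,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\one}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Violations of strong spin alignment approaching a factor of two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An alignment operator is a mixture of $n$-qudit states, each freely chosen on a subset of the qudits and equal to a fixed state $Q$ on every other qudit. Alhejji and Knill conjectured that the mixture obtained by putting every free qudit in a maximal eigenvector of $Q$ majorizes all the others. This is false, but the known counterexamples report violations below one percent. We show that the failure is large. For qubits with $Q$ maximally mixed, a Fan norm can exceed its aligned value by a factor arbitrarily close to $2$, or by an amount arbitrarily close to $1/4$. The weight outside the $k$ largest eigenvalues can approach the square of its aligned value. In the same setting, alignment fails to maximize $\tr A^{\alpha}$ for every $\alpha<-1$, so no catalyst restores majorization. The conjecture also fails for every mixed $Q$, and its dual version fails by a factor arbitrarily close to $2$. Our free states become classical once a common control register is measured. For such states we prove, for every $Q$, that the factor $2$, the amount $1/4$ and the square cannot be surpassed. The threshold $-1$ is exact for such states when $Q$ is maximally mixed and the subsets have disjoint complements. The original conjecture on the von Neumann entropy is not contradicted.
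\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
\label{sec:intro}

A majorization relation between two states settles all entropy comparisons between them at once. When a conjectured relation of this kind turns out to be false, it matters how large the failure is. If it is slight, an approximate or catalytic version may serve the same purposes. In this work we ask how large the failure is for spin alignment.

The spin alignment problem was introduced by Leditzky et al.\ to determine the quantum capacity of platypus channels \cite{Leditzky}. Fix a qudit state $Q$ with maximal eigenvector $\ket{q_1}$ and a probability measure $\mu$ on the subsets of $[n]$. For a tuple of states $(\rho_I)_{I\subseteq[n]}$, consider
\begin{equation}
\label{eq:A}
A=\sum_{I\subseteq[n]}\mu_I\,\rho_I\otimes Q^{\otimes I^c},
\qquad
A_0=\sum_{I\subseteq[n]}\mu_I\,\proj{q_1}^{\otimes I}\otimes Q^{\otimes I^c}.
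\end{equation}
We call $A$ an \emph{alignment operator} and $A_0$ its \emph{aligned operator}. The original conjecture says that $A_0$ has the least von Neumann entropy. The \emph{strong} conjecture of Alhejji and Knill says that $A_0$ majorizes $A$ \cite{AK}. Equivalently, $\|A\|_{(k)}\le\|A_0\|_{(k)}$ for all $k$, where the Fan norm $\|\cdot\|_{(k)}$ is the sum of the $k$ largest eigenvalues. They proved this when the $\rho_I$ are classical, and when there are two terms and $Q$ is proportional to a projector. For arbitrary tuples, they proved $\tr A^p\le\tr A_0^p$ for all positive integers $p$.

Alhejji then proved the strong conjecture for $n=2$ \cite{Alhejji}. Song and Chen disproved it for three qubits with $Q=\one/2$, where they found $\|A\|_{(3)}\approx0.8344$ against $\|A_0\|_{(3)}=5/6$ \cite{SongChen}. Alhejji and Kelson-Packer gave a counterexample with product states, whose reported excess is at least $0.005$ after normalization \cite{AKP}. These two examples are the closest earlier work. On the positive side, Mitra proved for $n=3$ that $\det(t\one+A)\ge\det(t\one+A_0)$ for $t>0$, which gives alignment for R\'enyi orders in $[0,2]$ \cite{Mitra}. Song et al.\ obtained a determinant comparison and approximate majorization for outputs of depolarizing channels \cite{SWTF}.

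These results leave open the possibility that $A_0$ always nearly majorizes $A$. To test it, we use the \emph{tail}
\begin{equation}
\eps_k(A):=1-\|A\|_{(k)},
\end{equation}
which is the least weight of $A$ outside a $k$-dimensional subspace. The following example shows that the tails of $A$ and $A_0$ need not be of the same order.

\begin{example}
\label{ex:ring}
Take $m\ge3$ qubits labeled by $\mathbb{Z}_m$, and a register $C$ of $\lceil\log_2m\rceil$ further qubits with orthonormal basis vectors $\ket{z}$, $z\in\mathbb{Z}_m$. Let $Q=\one/2$ and $\ket{q_1}=\ket{0}$. Let $\mu$ be uniform on the $m$ sets that omit exactly one qubit of the ring. For the set that omits $j$, choose
\[
\ket{\psi_j}=\sqrt{\frac2m}\sum_{h=1}^{m-1}\sin\Big(\frac{\pi h}{m}\Big)\ket{j-h}_C\otimes\ket{t_{j,h}},
\]
where the string $t_{j,h}$ has ones at positions $j-h+1,\dots,j-1$ and zeros elsewhere. Then $2mA$ is the sum of the projectors onto the $2m$ unit vectors $\ket{\psi_j}\otimes\ket{0}_j$ and $\ket{\psi_j}\otimes\ket{1}_j$. Once the value of $C$ is given, the string on the ring is determined by its number of ones. So these vectors are orthogonal, except that $\ket{\psi_j}\otimes\ket{1}_j$ and $\ket{\psi_{j+1}}\otimes\ket{0}_{j+1}$ have inner product
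\[
\frac2m\sum_{h=1}^{m-1}\sin\Big(\frac{\pi h}{m}\Big)\sin\Big(\frac{\pi(h+1)}{m}\Big)=\cos\frac{\pi}{m}.
\]
The nonzero eigenvalues of $2mA$ are therefore $1\pm\cos(\pi/m)$, each $m$ times. Those of $2mA_0$ are $m$, once, and $1$, $m$ times. Hence
\[
\eps_m(A_0)=\frac1{2m},\qquad \eps_m(A)=\sin^2\frac{\pi}{2m}\le\pi^2\eps_m(A_0)^2 .
\]
With $m=7$, which takes ten qubits, the two tails are $0.0714$ and $0.0495$.
\end{example}

Each $\ket{\psi_j}$ in this example becomes classical when $C$ is measured. We call such tuples \emph{controlled} (Def.~\ref{def:controlled}). The supports of classical terms with these subsets can meet along a path, but cannot close a cycle. The control register superposes all the ways of cutting the ring into a path, and each term assigns zero amplitude to the cut at its own position.

Our main construction replaces the ring by a graph of large girth and the paths by trees. It gives the following.
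\begin{enumerate}
\item For qubits with $Q=\one/2$, the ratio $\|A\|_{(k)}/\|A_0\|_{(k)}$ can be arbitrarily close to $2$, and the difference can be arbitrarily close to $1/4$ (Thm.~\ref{thm:fan}). Multiplying the order of the Fan norm of $A_0$ by a constant does not repair the inequality (Prop.~\ref{prop:order}).
\item For every mixed $Q$, the ratio can approach at least $1+\sqrt{\lambda_2/(\lambda_1+\lambda_2)}$, where $\lambda_1\ge\lambda_2$ are the two largest eigenvalues of $Q$ (Thm.~\ref{thm:mixed}). So the strong conjecture holds for a given $Q$ only if $Q$ is pure.
\item For $Q$ maximally mixed and every $\alpha<-1$, there is a full-rank alignment operator with $\tr A^\alpha>\tr A_0^\alpha$ (Thm.~\ref{thm:negative}). Neither catalysts nor multiple copies restore majorization.
\end{enumerate}
We also prove matching bounds for controlled tuples. For all $Q$, $\mu$ and $k$, they obey the \emph{square law}
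\begin{equation}
\label{eq:square}
\eps_k(A)\ge\eps_k(A_0)^2
\end{equation}
(Thm.~\ref{thm:square}). This caps the ratio at $2$ and the difference at $1/4$. Thus the classical theorem of \cite{AK} does not survive the addition of a control register, and Eq.~\ref{eq:square} is its sharp replacement. The threshold $-1$ is exact for controlled tuples when $Q$ is maximally mixed and the subsets have disjoint complements (Thm.~\ref{thm:resolvent}). We do not prove these matching bounds for arbitrary tuples.

The amplitudes in our construction are the standard test functions for the spectral radius of a tree, familiar from the Alon--Boppana bound and its biregular version \cite{Nilli,FengLi}. The strings resemble those left by a hole moving along retraceable paths in the work of Brinkman and Rice \cite{BR}. The proof of Eq.~\ref{eq:square} uses the letter-by-letter argument of \cite[Prop.~IV.5]{AK} as one of its steps.

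Sec.~\ref{sec:prelim} collects the tools we need. Sec.~\ref{sec:construction} defines controlled tuples, gives the construction and computes its spectrum. Sec.~\ref{sec:results} contains the results, and Sec.~\ref{sec:dual} applies them to the dual problem of \cite{AK}. Sec.~\ref{sec:conclusion} lists open problems. Two longer proofs are deferred to App.~\ref{app:A} and App.~\ref{app:B}.

\section{Mathematical preliminaries}
\label{sec:prelim}

All spaces are finite-dimensional, and the local dimension is $d\ge2$. Eigenvalues $\lambda_i(X)$ are listed in non-increasing order. We write $Q=\sum_{i=1}^d\lambda_i\proj{q_i}$ with $\lambda_i=\lambda_i(Q)$. Tensor products of the $\ket{q_i}$ form the \emph{computational basis}, which we label by strings over $[d]$. An operator is \emph{classical} if it is diagonal in this basis. The positive part of a number or a self-adjoint operator $X$ is $X_+$.

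We use the following standard facts \cite{Bhatia}. For $X\ge0$,
\begin{equation}
\label{eq:fan}
\|X\|_{(k)}=\max\{\tr XR \;:\; 0\le R\le\one,\ \tr R=k\},
\end{equation}
and the maximum is attained at a projector. If $\|X\|_{(k)}\le c\|Y\|_{(k)}$ for all $k$, the same inequality holds for every unitarily invariant norm. The operator $\sum_i\proj{u_i}$ and the Gram matrix of the vectors $\ket{u_i}$ have the same nonzero eigenvalues. For $t>0$, the function $x\mapsto x/(t+x)$ is operator monotone on $[0,\infty)$.

We also need one fact about graphs. For all integers $r,D\ge2$, there are finite bipartite graphs of arbitrarily large girth in which all vertices on one side have degree $r$ and all vertices on the other have degree $D$ \cite{FLSUW}.

\begin{lem}
\label{lem:jordan}
For projectors $P$ and $R$, we have $\tr(P-R)_+\le\sqrt{\tr P\cdot\tr P(\one-R)}$.
\end{lem}
\begin{proof}
By Jordan's lemma \cite{Jordan}, the space is an orthogonal sum of subspaces of dimension one or two that are invariant under $P$ and $R$, and both projectors have rank one on each two-dimensional summand. A summand on which $P$ vanishes contributes nothing to $\tr(P-R)_+$. There are $\tr P$ other summands. On each of them $P=\proj{u}$ for a unit vector $\ket{u}$, and the contribution is $\bra{u}(\one-R)\ket{u}^{1/2}$. The claim follows from the Cauchy--Schwarz inequality.
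\end{proof}

\section{Controlled tuples and superpositions of trees}
\label{sec:construction}

\begin{definition}[Controlled tuple]
\label{def:controlled}
A tuple $(\rho_I)$ is \emph{controlled} if there is a set $C\subseteq[n]$, contained in every $I\in\supp(\mu)$, such that each of these $\rho_I$ is a pure state with a vector of the form
\begin{equation}
\label{eq:controlled}
\ket{\psi_I}=\sum_{x\in[d]^C}a_{I,x}\ket{x}_C\otimes\ket{t_{I,x}}_{I\setminus C}.
\end{equation}
Here the $a_{I,x}$ are complex numbers and the $t_{I,x}$ are strings over $[d]$.
\end{definition}

Tuples of pure classical states are controlled, with $C=\emptyset$. We say that $\mu$ has \emph{disjoint complements} if the sets $I^c$, $I\in\supp(\mu)$, are pairwise disjoint.

The construction has integer parameters $r,D\ge2$ and $L\ge1$. Put $b=(r-1)(D-1)$. Let $\Gamma$ be a bipartite graph of girth greater than $4L$, with a set $J$ of \emph{terms} of degree $r$ and a set $V$ of \emph{points} of degree $D$. Write $m=|J|$, so that $|V|=mr/D$, and let $\partial j$ be the set of neighbors of a term $j$. The vertices within distance $2L$ of a point $x$ induce a tree $T_x$. This tree contains all neighbors of each of its terms. It has at least $L$ terms, so $m\to\infty$ as $L\to\infty$.

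For each point $v$ of $T_x$, define a string $w(x,v)\in\prod_{i\in J}\partial i$ in which every term points toward $v$. Precisely, if $i\in T_x$, then $w_i(x,v)$ is the first vertex after $i$ on the path in $T_x$ from $i$ to $v$. If $i\notin T_x$, then $w_i(x,v)$ is a neighbor of $i$ fixed in advance.

\begin{lem}
\label{lem:strings}
Fix $x\in V$.
\begin{enumerate}
\item If $j$ is a term of $T_x$ and $v\in\partial j$, then $w_j(x,v)=v$. For $i\ne j$, the letter $w_i(x,v)$ is the same for all $v\in\partial j$.
\item Distinct points of $T_x$ have distinct strings.
\end{enumerate}
\end{lem}
\begin{proof}
The equality $w_j(x,v)=v$ holds by definition. If a term $i\ne j$ is removed from $T_x$, then $j$ and its neighbors remain in one component. So the paths from $i$ to these neighbors begin with the same step. For the second claim, the path between two distinct points passes through a term, and the two strings differ at that term.
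\end{proof}

We now specify the qudits. Choose $s\ge1$ and $r$ computational basis vectors of $(\mathbb{C}^d)^{\otimes s}$ on which $Q^{\otimes s}$ has a common eigenvalue $\kappa>0$. Let $E$ be their span, and let $Q'$ be the restriction of $Q^{\otimes s}$ to $E^\perp$. Give each term $j$ a block $B_j$ of $s$ qudits, and label the $r$ chosen vectors in that block by $\partial j$. Add a register $C$ with enough qudits to assign a distinct basis vector $\ket{x}$ to each $x\in V$. Let $\mu$ be uniform on the sets $I_j=[n]\setminus B_j$. It has disjoint complements.

For a point $x$ and a term $j$, put
\begin{equation}
a(x,j)=\begin{cases}(Lrb^{\ell})^{-1/2}&\text{if }\operatorname{dist}(x,j)=2\ell+1\text{ with }0\le\ell<L,\\0&\text{otherwise.}\end{cases}
\end{equation}
There are $rb^\ell$ points at distance $2\ell+1$ from $j$ for $\ell<L$, so $\sum_xa(x,j)^2=1$. The state on $I_j$ is
\begin{equation}
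\ket{\psi_j}=\sum_{x\,:\,j\in T_x}a(x,j)\,\ket{x}_C\otimes\bigotimes_{i\ne j}\ket{w_i(x,v)}_{B_i},
\end{equation}
where $v$ is any neighbor of $j$. By Lem.~\ref{lem:strings}, the choice of $v$ is irrelevant. This tuple is controlled.

\begin{prop}
\label{prop:spectrum}
Let
\begin{equation}
\label{eq:delta}
\delta=\frac1{rL}+\Big(1-\frac1L\Big)\delta_\infty,\qquad\delta_\infty=\frac{D-2+2\sqrt b}{r(D-1)}.
\end{equation}
Up to zeros, the spectra in this construction are as follows.
\begin{enumerate}
\item The spectrum of $mA$ consists of $\kappa(1+(D-1)\delta)$ with multiplicity $mr/D$, of $\kappa(1-\delta)$ with multiplicity $mr(1-1/D)$, and of $m$ copies of the spectrum of $Q'$.
\item The spectrum of $mA_0$ consists of $m\lambda_1^s$, once, and of $m$ copies of the spectrum of $Q^{\otimes s}$ with one entry $\lambda_1^s$ deleted.
\end{enumerate}
\end{prop}
\begin{proof}
Every term of $A_0$ has $\ket{q_1}^{\otimes n}$ as an eigenvector. Any other basis vector in the support of term $j$ has a letter different from $1$ in $B_j$, so it lies in the support of no other term. This proves the second claim.

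For the first, put $\ket{u_{j,v}}=\ket{\psi_j}\otimes\ket{v}_{B_j}$ for $v\in\partial j$. Then
\[
mA=\kappa\sum_{j\in J}\sum_{v\in\partial j}\proj{u_{j,v}}+\sum_{j\in J}\proj{\psi_j}\otimes Q'.
\]
The $j$th summand of the last sum has block $j$ in $E^\perp$ and all other blocks in $E$. These summands are therefore orthogonal to each other and to all the $\ket{u_{j,v}}$. They give the $m$ copies of the spectrum of $Q'$.

By Lem.~\ref{lem:strings}, $\ket{u_{j,v}}=\sum_xa(x,j)\ket{x}\ket{w(x,v)}$, and
\[
\langle u_{j,v}|u_{j',v'}\rangle=\begin{cases}\sum_xa(x,j)a(x,j')&\text{if }v=v',\\0&\text{otherwise.}\end{cases}
\]
Let $j\ne j'$ be neighbors of $v$. The point $x=v$ contributes $1/(Lr)$ to the sum. Every other contributing point lies in $T_v$, at a distance $2h$ from $v$ with $1\le h\le L$. Each of the $D$ branches of $T_v$ contains $(r-1)b^{h-1}$ points at this distance. By the girth condition, such a point is at distance $2h-1$ from the neighbor of $v$ in its own branch, and at distance $2h+1$ from the other neighbors of $v$. In particular, $h=L$ contributes nothing. For each $h<L$, the branches through $j$ and $j'$ each contribute
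\[
\frac{(r-1)b^{h-1}}{Lr\,b^{h-1/2}}=\frac{\sqrt b}{Lr(D-1)},
\]
and each of the other $D-2$ branches contributes
\[
\frac{(r-1)b^{h-1}}{Lr\,b^{h}}=\frac1{Lr(D-1)}.
\]
The total is $\delta$. The Gram matrix is thus a direct sum of $mr/D$ matrices of size $D\times D$, with $1$ on the diagonal and $\delta$ elsewhere. Each has the eigenvalue $1+(D-1)\delta$ once and the eigenvalue $1-\delta$ with multiplicity $D-1$.
\end{proof}

For later use, note that
\begin{equation}
\label{eq:top}
1+(D-1)\delta_\infty=\frac{\big(\sqrt{r-1}+\sqrt{D-1}\big)^2}{r}.
\end{equation}

\section{Results}
\label{sec:results}

\subsection*{A. Fan norms}

Suppose first that $Q=\one/d$ and $r=d^s$. Then $E$ is the whole space of a block and $\kappa=1/r$. Take $k=mr/D$, which is at most $m(r-1)$. By Prop.~\ref{prop:spectrum},
\begin{equation}
\label{eq:flat}
\|A\|_{(k)}=\frac{1+(D-1)\delta}{D},\qquad\|A_0\|_{(k)}=\frac{m+k-1}{mr}=\frac1r+\frac1D-\frac1{mr}.
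\end{equation}

\begin{thm}
\label{thm:fan}
Let $Q=\one/d$, and let $r=d^s$ with $s\ge1$. There is a sequence of measures with disjoint complements, controlled tuples and orders $k$ along which
\[
\eps_k(A_0)\to1-\frac2r,\qquad\eps_k(A)\to\Big(1-\frac2r\Big)^2,\qquad\frac{\|A\|_{(k)}}{\|A_0\|_{(k)}}\to2-\frac2r .
\]
In particular, for qubits with $Q=\one/2$, the ratio can be arbitrarily close to $2$, and the difference $\|A\|_{(k)}-\|A_0\|_{(k)}$ can be arbitrarily close to $1/4$.
\end{thm}
\begin{proof}
Take $D=r$ and let $L\to\infty$. By Eqs.~\ref{eq:top} and~\ref{eq:flat}, $\|A_0\|_{(k)}\to2/r$ and
\[
\|A\|_{(k)}\to\frac{4(r-1)}{r^2}=1-\Big(1-\frac2r\Big)^2.
\]
The ratio approaches $2$ as $r$ grows. For $r=4$, the two norms tend to $3/4$ and $1/2$.
\end{proof}

One might try to restore the inequality by allowing the aligned operator a larger subspace. A constant factor in the dimension is not enough.

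\begin{prop}
\label{prop:order}
Let $d=2$ and $Q=\one/2$. For every positive integer $K$, there are $\mu$, a controlled tuple and $k$ such that $\|A\|_{(k)}>\|A_0\|_{(Kk)}$.
\end{prop}
\begin{proof}
Take $r=2$, $D>K^2+1$ and $k=2m/D$. As $L\to\infty$, we have $\|A\|_{(k)}\to1/2+\sqrt{D-1}/D$. On the other hand, $\|A_0\|_{(Kk)}\le(m+Kk)/(2m)=1/2+K/D$.
\end{proof}

If $Q$ is pure, the strong conjecture holds \cite[Sec.~III]{AK}. It fails in every other case, including the qubit states that arise from platypus channels.

\begin{thm}
\label{thm:mixed}
Let $Q$ be any state with $\lambda_2>0$. The supremum of $\|A\|_{(k)}/\|A_0\|_{(k)}$ over measures with disjoint complements, controlled tuples and orders $k$ is at least
\[
1+\sqrt{\frac{\lambda_2}{\lambda_1+\lambda_2}}.
\]
\end{thm}
\begin{proof}
Put $\theta=\lambda_2/\lambda_1$. Take $s=r$, and let $E$ be spanned by the $r$ strings with one letter $2$ and all other letters $1$. Then $\kappa=\theta\lambda_1^r$. We measure eigenvalues in units of $\lambda_1^r/m$. By Prop.~\ref{prop:spectrum}, the spectrum of $A$ contains $m$ entries equal to $1$ and a further $mr/D$ entries equal to $\theta(1+(D-1)\delta)$. The spectrum of $A_0$ has one entry $m$, and its other entries are at most $\theta$. For $k=m+mr/D$, it follows that
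\[
\frac{\|A\|_{(k)}}{\|A_0\|_{(k)}}\ge\frac{1+\theta\,(r/D)(1+(D-1)\delta)}{1+\theta(1+r/D)}.
\]
Let $L\to\infty$, and then let $r,D\to\infty$ with $r/D\to y>0$. By Eq.~\ref{eq:top}, the right-hand side tends to
\[
\frac{1+\theta(1+\sqrt y)^2}{1+\theta(1+y)}=1+\frac{2\theta\sqrt y}{1+\theta+\theta y}.
\]
The choice $y=(1+\theta)/\theta$ gives $1+\sqrt{\theta/(1+\theta)}$.
\end{proof}

\subsection*{B. The square law for controlled tuples}

We now show that no controlled tuple does better than those of Thm.~\ref{thm:fan}, whatever $Q$ and $\mu$ are. The key is a measurement that tells the terms of $A$ apart about as well as the terms of $A_0$ can be told apart. It is constructed in App.~\ref{app:A}.

\begin{lem}
\label{lem:measurement}
Let $A$ arise from a controlled tuple, and let $\gamma>0$. There are numbers $\nu_j>0$, projectors $P_j$ and operators $F_j$ such that $A=\sum_j\nu_jP_j$ and
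\[
0\le F_j\le\nu_j\one,\qquad\sum_jF_j\le\gamma\one,\qquad\sum_j\tr F_jP_j=\sum_i\min\big(\gamma,\lambda_i(A_0)\big).
\]
\end{lem}

\begin{thm}
\label{thm:square}
For all $d$, $n$, $\mu$ and $Q$, every controlled tuple satisfies $\eps_k(A)\ge\eps_k(A_0)^2$ for all $k$.
\end{thm}
\begin{proof}
Put $\gamma=\lambda_k(A_0)$. If $\gamma=0$, then $\eps_k(A_0)=0$ and there is nothing to prove. Otherwise, apply Lem.~\ref{lem:measurement}, and observe that
\[
\sum_i\min\big(\gamma,\lambda_i(A_0)\big)=k\gamma+\eps_k(A_0).
\]
Let $R$ be a rank-$k$ projector with $\tr AR=\|A\|_{(k)}$. Since $\sum_j\tr F_jR\le k\gamma$,
\begin{align*}
\eps_k(A_0)&\le\sum_j\tr F_j(P_j-R)\le\sum_j\nu_j\tr(P_j-R)_+\\
&\le\sum_j\nu_j\sqrt{\tr P_j\cdot\tr P_j(\one-R)}\le\sqrt{\tr A\cdot\tr A(\one-R)}=\sqrt{\eps_k(A)}.
\end{align*}
The third inequality is Lem.~\ref{lem:jordan}, and the fourth is the Cauchy--Schwarz inequality.
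\end{proof}

\begin{cor}
\label{cor:sharp}
Every controlled tuple satisfies
\[
\|A\|_{(k)}\le2\|A_0\|_{(k)},\qquad\|A\|_{(k)}\le\|A_0\|_{(k)}+\tfrac14 .
\]
Both constants are optimal, already for qubits with $Q=\one/2$.
\end{cor}
\begin{proof}
With $\eps=\eps_k(A_0)$, Thm.~\ref{thm:square} gives $\|A\|_{(k)}\le1-\eps^2$. This equals both $(1+\eps)\|A_0\|_{(k)}$ and $\|A_0\|_{(k)}+\eps(1-\eps)$. Optimality is Thm.~\ref{thm:fan}.
\end{proof}

By Thm.~\ref{thm:fan} with $d=r$, the square law is attained in the limit at $\eps_k(A_0)=1-2/r$ for every integer $r\ge2$. By Ex.~\ref{ex:ring}, its exponent is also optimal for small tails.

\begin{remark}
\label{rem:tensor}
The operator $A^{\otimes N}$ is an alignment operator with aligned operator $A_0^{\otimes N}$, and its tuple is controlled if that of $A$ is. For controlled tuples, Cor.~\ref{cor:sharp} therefore gives $\|A\|_p^N\le2\|A_0\|_p^N$ for every Schatten norm with $p\ge1$ and every $N$. Hence $\tr A^p\le\tr A_0^p$. Differentiating at $p=1$ shows that the von Neumann entropy of $A$ is at least that of $A_0$. So our examples are consistent with the original conjecture. By the same argument, a bound $\|A\|_{(k)}\le K\|A_0\|_{(k)}$ for arbitrary tuples, with any universal constant $K$, would prove that conjecture. Thm.~\ref{thm:fan} shows that such a constant must be at least $2$.
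\end{remark}

\subsection*{C. Negative orders and catalysis}

Alhejji and Knill point out that Schatten norms alone cannot establish majorization, since even catalytic majorization is governed by a larger family of R\'enyi inequalities \cite{AK,Klimesh}. For operators of full rank, that family includes $\tr A^\alpha\le\tr A_0^\alpha$ for $\alpha<0$. We show that some of these inequalities are false.

Throughout this subsection, $Q=\one/d$. For $0<\eta<1$, put
\[
A^{(\eta)}=(1-\eta)A+\eta\,\one/d^n .
\]
This is a full-rank alignment operator for the measure obtained from $(1-\eta)\mu$ by adding weight $\eta$ to the empty set. Its aligned operator is $A_0^{(\eta)}$.

\begin{lem}
\label{lem:criterion}
Let $g:[0,\infty)\to\mathbb{R}$ be bounded and twice continuously differentiable, and suppose that
\begin{equation}
\label{eq:criterion}
2g''(1)>g(0)-g(1).
\end{equation}
Then there are a measure with disjoint complements, a controlled tuple and $c>0$ such that $\tr g(cA)>\tr g(cA_0)$.
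\end{lem}
\begin{proof}
Take $D=2$, $r=d^s$ and $c=mr$. By Prop.~\ref{prop:spectrum},
\[
\tr g(cA)-\tr g(cA_0)=\frac{mr}2\big(g(1+\delta)+g(1-\delta)\big)-g(m)-m(r-1)g(1)-(m-1)g(0).
\]
Divide by $m$ and let $L\to\infty$. Since $g$ is bounded, the limit is
\[
\frac r2\big(g(1+\delta_\infty)+g(1-\delta_\infty)-2g(1)\big)+g(1)-g(0),\qquad\delta_\infty=\frac{2\sqrt{r-1}}r .
\]
As $r\to\infty$, we have $r\delta_\infty^2\to4$, so this tends to $2g''(1)+g(1)-g(0)>0$.
\end{proof}

\begin{thm}
\label{thm:negative}
Let $Q=\one/d$. For every $\alpha<-1$, there are a measure with disjoint complements, a controlled tuple and $\eta\in(0,1)$ such that
\[
\tr\big(A^{(\eta)}\big)^\alpha>\tr\big(A_0^{(\eta)}\big)^\alpha .
\]
\end{thm}
\begin{proof}
Put $p=-\alpha>1$ and $g(x)=(p+x)^{-p}$. After multiplication by $(p+1)^p$, Eq.~\ref{eq:criterion} becomes
\begin{equation}
\label{eq:calculus}
\Big(1+\frac1p\Big)^p<\frac{3p+1}{p+1}.
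\end{equation}
The two sides agree at $p=1$. Convexity of $1/x$ gives $\ln(1+1/p)<\frac12\big(\frac1p+\frac1{p+1}\big)$. So for $p\ge1$, the logarithmic derivative of the left-hand side satisfies
\[
\ln\Big(1+\frac1p\Big)-\frac1{p+1}<\frac1{2p(p+1)}\le\frac2{(3p+1)(p+1)}.
\]
The last expression is the logarithmic derivative of the right-hand side. This proves Eq.~\ref{eq:calculus} for $p>1$. Apply Lem.~\ref{lem:criterion}, and choose $\eta$ so that $A^{(\eta)}$ is proportional to $p\one+cA$. Then $A_0^{(\eta)}$ is the same multiple of $p\one+cA_0$.
\end{proof}

\begin{cor}
For the operators of Thm.~\ref{thm:negative}, there are no $N\ge1$ and finite-dimensional state $\omega$ such that $(A_0^{(\eta)})^{\otimes N}\otimes\omega$ majorizes $(A^{(\eta)})^{\otimes N}\otimes\omega$.
\end{cor}
\begin{proof}
Restricting $\omega$ to its support deletes the same number of zeros from both spectra, so we may assume $\omega>0$. The function $X\mapsto\tr X^\alpha$ is Schur-convex on positive definite operators and multiplicative under tensor products. The stated majorization would thus contradict Thm.~\ref{thm:negative}.
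\end{proof}

\begin{remark}
The integer-order theorem \cite[Thm.~IV.7]{AK} implies $\tr e^{\beta A}\le\tr e^{\beta A_0}$ for all $\beta\ge0$. This inequality can fail for $\beta<0$. Indeed, $g(x)=e^{-2x}$ satisfies Eq.~\ref{eq:criterion}, because $e^2<9$.
\end{remark}

For the class of problems used in Thm.~\ref{thm:negative}, the threshold $-1$ is exact.

\begin{thm}
\label{thm:resolvent}
Let $Q=\one/d$, let $\mu$ have disjoint complements, and let the tuple be controlled. Then
\begin{equation}
\label{eq:resolvent}
\tr(t\one+A)^{-1}\le\tr(t\one+A_0)^{-1}\qquad\text{for all }t>0.
\end{equation}
Consequently, $\tr(A^{(\eta)})^\alpha\le\tr(A_0^{(\eta)})^\alpha$ for all $-1\le\alpha<0$ and $0<\eta<1$.
\end{thm}
\begin{proof}
Eq.~\ref{eq:resolvent} is proved in App.~\ref{app:B}. It gives the case $\alpha=-1$ directly. For $-1<\alpha<0$, use the fact that $x^\alpha$ is a fixed positive multiple of $\int_0^\infty u^\alpha(u+x)^{-1}\,du$ for $x>0$.
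\end{proof}

\section{The dual problem}
\label{sec:dual}

Alhejji and Knill also consider maximizing $\sum_If_I(\tau_I)$ over states $\tau$ on $[n]$ whose spectrum is majorized by a given probability vector $p$ \cite[Sec.~V]{AK}. Here $\tau_I$ is a marginal of $\tau$, and each $f_I$ is continuous, convex and unitarily invariant. They conjecture that some maximizer is classical. The reduction below turns any violation of the strong conjecture with $Q=\one/2$ into a counterexample, so the example of \cite{SongChen} already yields one. Our construction makes the gap large.

\begin{prop}
For every $c<2$, there is a dual problem on qubits whose optimal value is more than $c$ times the best value of a classical state. Each $f_I$ is a non-negative multiple of the largest eigenvalue, and $p$ is uniform on its support.
\end{prop}
\begin{proof}
By Thm.~\ref{thm:fan}, choose $\mu$, $A$ and $k$ with $Q=\one/2$ and $\|A\|_{(k)}>c\|A_0\|_{(k)}$. Let $f_I(\tau_I)=\mu_I2^{-|I^c|}\lambda_1(\tau_I)$, and let $p$ be uniform on $k$ entries. A state is feasible exactly when $\tau\le\one/k$. Moreover,
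\[
\sum_If_I(\tau_I)=\max_{A'}\tr\tau A',
\]
where $A'$ ranges over the alignment operators for $\mu$ and $Q$. By Eq.~\ref{eq:fan}, the optimal value is at least $\|A\|_{(k)}/k$.

If $\tau$ is classical, then each $\tau_I$ has a classical maximal eigenvector. So the maximum over $A'$ is attained by a classical tuple. Such an $A'$ is majorized by $A_0$ \cite[Prop.~IV.5]{AK}. For feasible classical $\tau$, Eq.~\ref{eq:fan} then gives $\tr\tau A'\le\|A'\|_{(k)}/k\le\|A_0\|_{(k)}/k$.
\end{proof}

\section{Concluding remarks}
\label{sec:conclusion}

A common control register turns the exact majorization relation for classical tuples into the square law. Any inequality proposed for arbitrary tuples must leave room for a factor of $2$ in Fan norms and for failure at orders below $-1$. We close with three problems.
\begin{enumerate}
\item (\textbf{The square law for arbitrary tuples}) Does $\eps_k(A)\ge\eps_k(A_0)^2$ hold for every alignment operator? By Rem.~\ref{rem:tensor}, this would imply the original conjecture and the Schatten norm conjectures for all $p\ge1$. Our proof needs the terms to be classical given the control. We do not know the answer for arbitrary tuples even when $\mu$ has disjoint complements.

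\item (\textbf{The resolvent inequality}) Does Eq.~\ref{eq:resolvent} hold for all $Q$, $\mu$ and tuples? Integrating it over $t$ would give the determinant inequality that is proved for three systems in \cite{Mitra}. By Thm.~\ref{thm:negative}, the power $-1$ in Eq.~\ref{eq:resolvent} cannot be replaced by any smaller one.

\item (\textbf{Compatible tuples}) Song and Chen conjecture that majorization holds when the $\rho_I$ are marginals of a single state \cite{SongChen}. Our construction relies on different terms having different distributions on the control register, so it does not test that conjecture. Does Eq.~\ref{eq:square}, at least, hold for such tuples?
\end{enumerate}

\appendix
\section{Proof of Lem.~\ref{lem:measurement}}
\label{app:A}

Let $\Pi_h$ be the projector onto the span of $\ket{q_1},\dots,\ket{q_h}$. With $\lambda_{d+1}=0$, we have $Q=\sum_{h=1}^d(\lambda_h-\lambda_{h+1})\Pi_h$. Expand every factor of $Q$ in Eq.~\ref{eq:A} in this way, and drop the summands of weight zero. This gives
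\[
A=\sum_j\nu_jP_j,\qquad P_j=\proj{\psi_I}\otimes\bigotimes_{i\notin I}\Pi_{h_i},
\]
where the index $j$ records $I$ and $(h_i)_{i\notin I}$.

Let $Y=[d]^{[n]\setminus C}$. For $x\in[d]^C$, define the box
\[
K_{j,x}=\{y\in Y\;:\;y\text{ agrees with }t_{I,x}\text{ on }I\setminus C,\text{ and }y_i\le h_i\text{ for }i\notin I\}.
\]
Define $K_{j,0}$ in the same way, with the all-ones string in place of $t_{I,x}$. Put $p_{j,x}=|a_{I,x}|^2$, so that $\sum_xp_{j,x}=1$. By Eq.~\ref{eq:controlled},
\begin{equation}
\label{eq:diagonal}
\bra{x,y}P_j\ket{x,y}=p_{j,x}\qquad\text{for }y\in K_{j,x}.
\end{equation}
For a set $S$ of indices, let $W_{S,x}(y)$ be the sum of the $\nu_j$ with $j\in S$ and $y\in K_{j,x}$. Define $W_{S,0}$ likewise, and write $W_0$ for $W_{S,0}$ when $S$ contains all indices. Up to zeros, the numbers $W_0(y)$ are the eigenvalues of $A_0$.

The first step adapts the argument of \cite[Prop.~IV.5]{AK}.

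\begin{lem}
\label{lem:shift}
For all $S$ and $x$,
\[
\sum_{y\in Y}\min\big(\gamma,W_{S,x}(y)\big)\ge\sum_{y\in Y}\min\big(\gamma,W_{S,0}(y)\big).
\]
\end{lem}
\begin{proof}
Put $\varphi(u)=\min(\gamma,u)$. Go through the positions $i\notin C$ one at a time. At position $i$, change the prescribed letter to $1$ in every box whose set $I$ contains $i$. At the end, each $K_{j,x}$ has become $K_{j,0}$. It suffices to show that no step increases the sum.

Consider $d$ strings that differ only at position $i$, ordered by their letter there. Before the step, their weights are $b_h+e_h$ for $h\in[d]$. Here $b_1\ge\dots\ge b_d$ come from the boxes with $i\notin I$, and the $e_h\ge0$ come from the other boxes. After the step, the weights are $b_1+\sum_he_h,\,b_2,\dots,b_d$. By concavity of $\varphi$,
\[
\varphi\Big(b_1+\sum_he_h\Big)-\varphi(b_1)\le\sum_h\big(\varphi(b_1+e_h)-\varphi(b_1)\big)\le\sum_h\big(\varphi(b_h+e_h)-\varphi(b_h)\big).
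\]
So the contribution of these $d$ strings does not increase.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:measurement}]
Assign to each index the share
\[
\sigma_j=\nu_j\sum_{y\in K_{j,0}}\min\Big(1,\frac{\gamma}{W_0(y)}\Big).
\]
These shares do not depend on $x$. They satisfy
\begin{equation}
\label{eq:shares}
\sum_j\sigma_j=\sum_y\min\big(\gamma,W_0(y)\big),\qquad\sum_{j\in S}\sigma_j\le\sum_y\min\big(\gamma,W_{S,0}(y)\big)\quad\text{for every }S.
\end{equation}

Fix $x$ and form the following network. A source is joined to each index $j$ with capacity $\sigma_j$. Each $j$ is joined to each $y\in K_{j,x}$ with capacity $\nu_j$. Each $y$ is joined to a sink with capacity $\gamma$. Consider a cut, and let $S$ be the set of indices on the side of the source. A string $y$ contributes $\gamma$ to the cut if it is on that side, and $W_{S,x}(y)$ if it is not. So the capacity of the cut is at least
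\[
\sum_{j\notin S}\sigma_j+\sum_y\min\big(\gamma,W_{S,x}(y)\big)\ge\sum_j\sigma_j,
\]
by Lem.~\ref{lem:shift} and Eq.~\ref{eq:shares}. By the max-flow min-cut theorem \cite{FF}, some flow saturates all the edges at the source. Let $f_{j,x}(y)$ be its value on the edge from $j$ to $y$, with $f_{j,x}(y)=0$ for $y\notin K_{j,x}$. Then
\[
0\le f_{j,x}(y)\le\nu_j,\qquad\sum_jf_{j,x}(y)\le\gamma,\qquad\sum_yf_{j,x}(y)=\sigma_j .
\]

Define $F_j=\sum_{x,y}f_{j,x}(y)\proj{x,y}$. The first two relations give $0\le F_j\le\nu_j\one$ and $\sum_jF_j\le\gamma\one$. The third, together with Eq.~\ref{eq:diagonal}, gives $\tr F_jP_j=\sum_xp_{j,x}\sigma_j=\sigma_j$. Summing over $j$ and using Eq.~\ref{eq:shares} completes the proof.
\end{proof}

\section{Proof of Eq.~\ref{eq:resolvent}}
\label{app:B}

We keep the notation of App.~\ref{app:A}. Since $Q=\one/d$, there is one index $j$ for each set $I_j\in\supp(\mu)$. Put $B_j=I_j^c$, $r_j=d^{|B_j|}$ and $\bar\nu=\sum_j\nu_j$. The $B_j$ are pairwise disjoint. So the nonzero eigenvalues of $A_0$ are $\bar\nu$, once, and each $\nu_j$, with multiplicity $r_j-1$. Let $M=A(t\one+A)^{-1}$. Since $t(t\one+A)^{-1}=\one-M$, we must show that
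\begin{equation}
\label{eq:goal}
\tr M\ge\frac{\bar\nu}{t+\bar\nu}+\sum_j(r_j-1)\frac{\nu_j}{t+\nu_j}.
\end{equation}

Fix $x$, and abbreviate $K_j=K_{j,x}$, $p_j=p_{j,x}$ and $M(y)=\bra{x,y}M\ket{x,y}$. Let $S$ be any set of indices whose boxes contain $y$. For $j\in S$, the unit vector $\ket{u_j}=\ket{\psi_{I_j}}\otimes\ket{y|_{B_j}}$ lies in the range of $P_j$ and satisfies $|\langle x,y|u_j\rangle|^2=p_j$. Put $Z=\sum_{j\in S}\nu_j\proj{u_j}$. Then $A\ge Z$, and operator monotonicity gives
\[
M\ge Z(t\one+Z)^{-1}\ge\frac{Z}{t+\tr Z}.
\]
Taking the diagonal entry at $\ket{x,y}$ and rearranging, we obtain
\begin{equation}
\label{eq:local}
tM(y)\ge\sum_{j\in S}\nu_j\big(p_j-M(y)\big).
\end{equation}

Join each index $j$ to the $r_j$ strings of $K_j$. The resulting bipartite graph is a forest. Indeed, a cycle through $j$ would change the letters in $B_j$ when it passes through $j$, and no other index could change them back. Let $y_*$ maximize $M(y)$ over $Y$, and put $M_*=M(y_*)$. Root every component at a string, with $y_*$ as one of the roots. Each index $j$ then has one parent string and $r_j-1$ child strings. For a string $y$, define
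\[
e(y)=\sum_{i\text{ child of }y}\nu_i(p_i-M_*)_+ .
\]

Suppose that $y$ has a parent $j$. Apply Eq.~\ref{eq:local} to the set consisting of $j$ and of the children $i$ of $y$ with $p_i>M_*$. Since $M(y)\le M_*$, this gives $(t+\nu_j)M(y)\ge\nu_jp_j+e(y)$. Hence
\[
M(y)\ge\frac{\nu_jp_j}{t+\nu_j}+\frac{e(y)}{t+\bar\nu}.
\]
If $y$ is a root, the same argument without $j$ gives $tM(y)\ge e(y)$, and so $M(y)\ge e(y)/(t+\bar\nu)$. For the root $y_*$, we use instead
\[
M_*=\frac{\bar\nu M_*+tM_*}{t+\bar\nu}\ge\frac{\bar\nu M_*+e(y_*)}{t+\bar\nu}.
\]
Every index is the child of exactly one string, so $\bar\nu M_*+\sum_ye(y)\ge\sum_j\nu_jp_j$. Adding the bounds over $y$ therefore yields
\[
\sum_{y\in Y}\bra{x,y}M\ket{x,y}\ge\sum_jp_{j,x}\Big((r_j-1)\frac{\nu_j}{t+\nu_j}+\frac{\nu_j}{t+\bar\nu}\Big).
\]
Summing over $x$ and using $\sum_xp_{j,x}=1$ proves Eq.~\ref{eq:goal}. \qed

\end{document}
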